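# A SHORT PROOF OF THE UNIFORM CONVERGENCE CRITERION FOR DENSITY ESTIMATORS ON SPHERES

Claude

*Autonomous unpublished manuscript*

Uniform convergence of density estimators on the unit sphere $S$ of $\mathbb R^s$ is treated in [1], [3], [11]. For continuous densities and bandwidths $h_n\to0$, Bertrand-Retali and Ait-Hennani [3] showed that it is governed by the condition

$$h_n^{1-s}=o(n/\log n).\tag{1}$$

This condition is necessary and sufficient for the spherical cap estimator. For a non-negative kernel, it is necessary under a tail hypothesis and sufficient under regularity hypotheses. For histograms, they obtain a similar criterion from a theorem of Geffroy [7].

We derive all these criteria from two elementary lemmas, proved in part A. Our hypotheses on the kernel are implied by those of [3], and necessity requires convergence for only one density. No result of the papers cited is assumed.

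The main simplification concerns necessity. The idea of conditioning on an empty region and applying Markov's inequality is taken from [3], which follows [2]. That proof has two stages and uses specially built densities, a partition of $S$, a limit theorem for the number of empty cells, and the law of the sample given the whole set of empty cells. We need none of these. We work near the maximum of the given density, empty one small set at a time, and finish with a second moment bound of Chung–Erdős type [4], as is usual for averaged likelihood ratios. In Euclidean space there is another route, through functional limit laws [5], [13], which shows the failure of almost sure uniform convergence at the critical bandwidth.

Sufficiency is obtained in [3] by passing from histograms to caps and then to series of caps. Other proofs use step function approximation and Vapnik–Chervonenkis bounds [6], [14], or Talagrand's inequality and entropy conditions [8], [9]. We use only the classical bracketing device (see [12, §2.4]) and a finite union bound.

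*Mathematics Subject Classification*: 62G07, 62G20.
*Key words and phrases*: directional data, kernel estimator, uniform convergence, second moment method.

Throughout, $s\ge2$, $d=s-1$, $\mu$ is the area measure on $S$, and $\mathcal D$ is the class of continuous probability densities on $S$. The variables $X_1,X_2,\dots$ are independent with density $f\in\mathcal D$, and $\|\cdot\|$ is the supremum norm. An estimator $f_n$ converges uniformly *in probability* if $P[\|f_n-f\|>\varepsilon]\to0$ for each $\varepsilon>0$, and *almost completely* if these probabilities are summable. If the norm is not measurable, $P$ means outer probability.

Let $B(x,r)=\{y\in S:|x-y|<r\}$ be the cap with pole $x$ and radius $r>0$. For measurable $G\ge0$, polar coordinates and the substitution $t=2\sin(\theta/2)$ give

$$\int_S G(|x-y|)\,d\mu(y)=\omega\int_0^2G(t)\,t^{d-1}J(t)\,dt,\qquad J(t)=(1-t^2/4)^{d/2-1},\tag{2}$$

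where $\omega=2\pi^{d/2}/\Gamma(d/2)$. In particular, $\mu(B(x,r))\sim C_sr^d$ as $r\to0$, with $C_s=\omega/d$.

An *$r$-net* of a cap $U$ (possibly $U=S$) is a maximal set of points of $U$ at mutual distances at least $r$. The caps of radius $r$ about these points cover $U$, and those of radius $r/2$ are disjoint. Comparing areas, we see that for fixed $U$ the number of points is of exact order $r^{-d}$ as $r\to0$.

## A. Two lemmas

**1. *Finite families of averages.*** The first lemma is the usual Bernstein–Chernoff bound.

**Lemma 1.** *Let $\mathcal G_n$ be a family of $O(n)$ measurable functions $g$ on $S$ with $0\le g\le b_n$ and $Eg(X_1)\le M$, where $M>0$ is fixed and $0<b_n=o(n/\log n)$. Put*

$$D_n=\max_{g\in\mathcal G_n}\Big|\frac1n\sum_{i=1}^ng(X_i)-Eg(X_1)\Big|.$$

*Then $\sum_nP[D_n>\varepsilon]<\infty$ for every $\varepsilon>0$.*

*Proof.* We may take $\varepsilon\le M$. Put $\lambda=\varepsilon/(2Mb_n)$. Since $e^t\le1+t+t^2$ for $|t|\le1$, and $Eg(X_1)^2\le Mb_n$,

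$$Ee^{\pm\lambda g(X_1)}\le\exp\big(\pm\lambda Eg(X_1)+\lambda^2Mb_n\big).$$

By Markov's inequality, the deviation for a given $g$ exceeds $\varepsilon$ with probability at most

$$2\exp(-n\lambda\varepsilon+n\lambda^2Mb_n)=2\exp\big(-n\varepsilon^2/(4Mb_n)\big).$$

This is at most $2n^{-3}$ for large $n$, so $P[D_n>\varepsilon]=O(n^{-2})$. ∎

**2. *Empty sets.*** The second lemma applies to any estimator of the form

$$f_n(x)=\frac1n\sum_{i=1}^nw_n(x,X_i),$$

where each $w_n(x,\cdot)$ is a probability density on $S$.

**Lemma 2.** *Let $a,\gamma>0$, and let $N_1\subset\mathbb N$ be infinite. Suppose that, for each cap $U$ and all large $n\in N_1$, there are $N\ge\sqrt n$ points $x_1,\dots,x_N\in U$ and disjoint Borel sets $B_1,\dots,B_N\subset S$ with*

$$\mu(B_j)\le a\,\frac{\log n}n,\qquad\int_{B_j}w_n(x_j,y)\,d\mu(y)\ge\gamma.$$

*Then there is no $f\in\mathcal D$ for which $f_n$ converges to $f$ uniformly in probability.*

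*Proof.* Let $f\in\mathcal D$ and $H=\max f$. Fix an integer $m\ge4aH$, put $\eta=\gamma/(4m)\le1/4$, and let $U$ be a cap on which $f\ge(1-\eta)H$. For large $n\in N_1$, consider the event

$$F=\{\min_jf_n(x_j)<(1-2\eta)H\}.$$

On $F$ we have $\|f_n-f\|>\eta H$, so it is enough to show that $P(F)\ge\eta^2/2$.

Cut $B_j$ into $m$ Borel pieces of equal area. One of them, $A_j$, satisfies $\int_{A_j}w_n(x_j,y)\,d\mu(y)\ge4\eta$. Moreover, for large $n$,

$$p_j:=P[X_1\in A_j]\le\frac{\log n}{4n}\le\eta.$$

Let $V_j$ be the event that $A_j$ contains none of $X_1,\dots,X_n$. Then

$$P(V_j)=(1-p_j)^n\ge e^{-2np_j}\ge n^{-1/2}\ge1/N,$$

$$P(V_j\cap V_l)=(1-p_j-p_l)^n\le P(V_j)P(V_l)\qquad(j\ne l).$$

Hence the variable $Z=N^{-1}\sum_j\mathbf 1_{V_j}/P(V_j)$ satisfies

$$EZ^2\le1+\frac1{N^2}\sum_j\frac1{P(V_j)}\le2.$$

Given $V_j$, each $X_i$ has density $f\mathbf 1_{S\setminus A_j}/(1-p_j)$, so

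$$E[f_n(x_j)\mid V_j]\le\frac{(1-4\eta)H}{1-\eta}.$$

Markov's inequality and the bound $(1-\eta)^2(1-2\eta)\ge1-4\eta$ give

$$P(F^c\mid V_j)\le\frac{1-4\eta}{(1-\eta)(1-2\eta)}\le1-\eta.$$

Averaging over $j$ and using the Cauchy–Schwarz inequality, we obtain

$$\eta\le\frac1N\sum_jP(F\mid V_j)=E[Z\mathbf 1_F]\le\sqrt{2P(F)}.\qquad∎$$

## B. The histogram estimator

For each $n$, take a finite partition of $S$ into Borel cells whose areas lie between $v_n>0$ and $\Lambda v_n$, with $\Lambda$ fixed. Assume that the largest diameter of a cell tends to $0$. The histogram $\widehat f_n$ corresponds to $w_n(x,\cdot)=\mathbf 1_\Delta/\mu(\Delta)$, where $\Delta$ is the cell containing $x$. The following is Geffroy's criterion on $S$.

**Theorem 1.** *Let $f\in\mathcal D$. For such partitions, $\widehat f_n$ converges to $f$ uniformly, in either of the two senses, if and only if $1/v_n=o(n/\log n)$.*

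*Proof of the "if" part.* There are at most $\mu(S)/v_n=O(n)$ functions $\mathbf 1_\Delta/\mu(\Delta)$, and they are bounded by $1/v_n$. The expectation of each is the mean of $f$ over $\Delta$. By uniform continuity, this is $f(x)+o(1)$, uniformly in $\Delta$ and $x\in\Delta$. Thus $\|\widehat f_n-f\|\le D_n+o(1)$, and Lemma 1 applies.

*Proof of the "only if" part.* If the condition fails, then $v_n\le b\log n/n$ for some $b$ and all $n$ in an infinite set $N_1$. Given a cap $U$, let the $B_j$ be the cells meeting $U$, and pick $x_j\in B_j\cap U$. Their number is at least $\mu(U)/(\Lambda v_n)$, which exceeds $\sqrt n$ for large $n\in N_1$. Lemma 2 applies with $a=\Lambda b$ and $\gamma=1$. ∎

When the areas are of order $k^{1-s}$, with $k=k(n)\to\infty$, the criterion reads $k^{s-1}=o(n/\log n)$, as in [3]. One way to obtain such cells is to divide each face of $[-1,1]^s$ into $k^{s-1}$ equal cubes and project radially onto $S$, since this projection is bi-Lipschitz. Part B is not used below.

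## C. The kernel estimator

Let $h=h_n>0$ tend to $0$, and let $K\ge0$ be a measurable function on $[0,\infty[$ with

$$0<\int_0^\infty K(u)u^{(s-3)/2}\,du<\infty.\tag{3}$$

The estimator is

$$\widetilde f_n(x)=\frac1{nh^dc_n}\sum_{i=1}^nK\Big(\frac{1-\langle x,X_i\rangle}{h^2}\Big),\qquad c_n=h^{-d}\int_SK\Big(\frac{1-\langle x,y\rangle}{h^2}\Big)d\mu(y).$$

The definition presupposes $0<c_n<\infty$. For a function $g\ge0$ on $[0,\infty[$, write

$$g_{n,x}(y)=h^{-d}g(|x-y|/h),\qquad I(g)=\omega\int_0^\infty g(r)r^{d-1}\,dr.$$

By (2), for $0<\varrho\le2$,

$$\int_{B(x,\varrho)}g_{n,x}\,d\mu=\omega\int_0^{\varrho/h}g(r)r^{d-1}J(hr)\,dr.\tag{4}$$

Put $\kappa(r)=K(r^2/2)$. As $1-\langle x,y\rangle=|x-y|^2/2$, we have $c_n=\int_S\kappa_{n,x}\,d\mu$, and $\widetilde f_n$ corresponds to $w_n(x,\cdot)=\kappa_{n,x}/c_n$. Condition (3) says that $0<I(\kappa)<\infty$. Multiplying $K$ by a positive constant does not change $\widetilde f_n$, so we assume $I(\kappa)=1$.

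We call $K$ *admissible* if it is continuous almost everywhere and $\kappa\le\bar\kappa$ for some bounded non-increasing $\bar\kappa$ with $I(\bar\kappa)<\infty$.

Every kernel in the sufficiency theorem of [3] is admissible. Indeed, the hypotheses there include the following:

- $u^{(s-1)/2}K(u)$ decreases for large $u$;
- $\varphi_m^-\le K\le\varphi_m^+$ for large $m$, where $\varphi_m^\pm$ are constant on the intervals $[j2^{-m},(j+1)2^{-m}[$ and $\int_0^\infty(\varphi_m^+-\varphi_m^-)u^{(s-3)/2}\,du\to0$.

At a non-dyadic point, the oscillation of $K$ is at most $\varphi_m^+-\varphi_m^-$ for all large $m$, so it vanishes almost everywhere. Also, $\kappa$ is bounded on bounded intervals and non-increasing beyond some $r_0$. We can therefore take $\bar\kappa=\sup\kappa$ on $[0,r_0]$ and $\bar\kappa=\kappa$ beyond $r_0$.

To control expectations we use a spherical form of Bochner's lemma (cf. [10], [1]).

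**Lemma 3.** *Let $g$ be measurable with $0\le g\le\bar g$, where $\bar g$ is non-increasing and $I(\bar g)<\infty$. For every continuous $\phi$ on $S$, $\int_Sg_{n,x}\phi\,d\mu\to I(g)\phi(x)$ uniformly in $x$. In particular, $c_n\to1$ if $K$ is admissible.*

*Proof.* Fix $0<\varrho\le1$. Outside $B(x,\varrho)$ we have $g_{n,x}\le h^{-d}\bar g(\varrho/h)$. This tends to $0$, because

$$r^d\bar g(r)\le2^d\int_{r/2}^r\bar g(t)t^{d-1}\,dt\to0\qquad(r\to\infty).$$

The integral (4) tends to $I(g)$ by dominated convergence, as $J$ is continuous on $[0,1]$ and $J(0)=1$. So the upper limit of the uniform error is at most $I(g)\sup_{|x-y|<\varrho}|\phi(x)-\phi(y)|$. Now let $\varrho\to0$. ∎

**1. *Necessary condition.*** The hypothesis used for necessity in [3] is

$$\lim_{y\to\infty}y\int_y^\infty K(u)(2u)^{(s-3)/2}\,du=0.\tag{5}$$

For $s\ge3$ it can be dropped.

**Theorem 2.** *Let $K\ge0$ satisfy (3), and let $h_n\to0$. If $s=2$, assume also that $K$ is admissible or satisfies (5). If $\widetilde f_n$ converges to $f$ uniformly in probability for at least one $f\in\mathcal D$, then (1) holds.*

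*Proof.* If (1) fails, then $h^d\le b\log n/n$ for some $b$ and all $n$ in an infinite set $N_1$. Fix $R$ with $\omega\int_0^R\kappa(r)r^{d-1}\,dr>1/2$. By (4), for large $n$,

$$\int_{B(x,Rh)}\kappa_{n,x}\,d\mu\ge\frac12.$$

Given a cap $U$, let $x_1,\dots,x_N$ be a $2Rh$-net of $U$, and put $B_j=B(x_j,Rh)$. These caps are disjoint. For large $n\in N_1$, their area is at most $2C_sR^db\log n/n$, and $N\ge\sqrt n$ because $N$ is of order $h^{-d}$. Whenever $c_n\le4$, the density $w_n(x_j,\cdot)$ gives $B_j$ mass at least $1/8$.

If $s\ge3$, then $J\le1$ and so $c_n\le1$. If $K$ is admissible, then $c_n\to1$. In both cases Lemma 2, with $\gamma=1/8$, contradicts the assumed convergence.

There remains the case $s=2$ under (5), where the kernel may put mass near the antipode. Here $\omega=2$ and $J(|x-y|)=2/|x+y|$. This weight is at most $2/\sqrt3$ on $B(x,1)$ and at most $2/(Rh)$ outside $B(-x,Rh)$. By (5), $\int_{1/h}^\infty\kappa(r)\,dr=o(h^2)$. So (2) gives, for large $n$,

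$$\int_{S\setminus B(-x,Rh)}\kappa_{n,x}\,d\mu\le\frac2{\sqrt3}+\frac4{Rh}\int_{1/h}^\infty\kappa(r)\,dr\le2.$$

For those $n$ with $c_n>4$, we take $B_j=B(-x_j,Rh)$ instead. These caps are again disjoint, have the same area, and carry mass at least $1-2/c_n\ge1/2$. Lemma 2 applies as before. ∎

**2. *Sufficient condition.***

**Theorem 3.** *Let $K\ge0$ satisfy (3) and be admissible. If $h_n\to0$ and (1) holds, then $\widetilde f_n$ converges to $f$ uniformly almost completely for every $f\in\mathcal D$.*

*Proof.* For $0<\delta\le1$, let $\kappa^+(r)$ and $\kappa^-(r)$ be the supremum and infimum of $\kappa$ over $\{t\ge0:|t-r|<\delta\}$. These functions are semicontinuous, hence measurable. They are bounded by $\bar\kappa(\max(r-1,0))$, a non-increasing function for which $I$ is finite. As $\delta\to0$, they tend to $\kappa$ at its continuity points, so $I(\kappa^\pm)\to1$ by dominated convergence. Given $\varepsilon>0$, fix $\delta$ such that

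$$|I(\kappa^\pm)-1|\,\|f\|\le\varepsilon.$$

Let $T_n$ be a $\delta h$-net of $S$. Each $x\in S$ has a point $z\in T_n$ with $|x-z|<\delta h$. By the triangle inequality,

$$\kappa^-_{n,z}/c_n\le w_n(x,\cdot)\le\kappa^+_{n,z}/c_n\quad\text{on }S.\tag{6}$$

Let $\mathcal G_n=\{\kappa^\pm_{n,z}/c_n:z\in T_n\}$. Since $c_n\to1$ and (1) holds, this family consists of $O(h^{-d})=O(n)$ functions bounded by $\bar\kappa(0)/(c_nh^d)=o(n/\log n)$. By Lemma 3, their expectations are $I(\kappa^\pm)f(z)+o(1)$, uniformly in $z$. Thus Lemma 1 applies to $\mathcal G_n$.

As $f$ is uniformly continuous, for large $n$ and all $x$ both bounds in (6) have expectations within $2\varepsilon$ of $f(x)$. Averaging (6) over the sample gives

$$\|\widetilde f_n-f\|\le2\varepsilon+D_n.$$

Hence $\sum_nP[\|\widetilde f_n-f\|>3\varepsilon]<\infty$. ∎

For an admissible kernel, Theorems 2 and 3 show that three statements are equivalent: condition (1), uniform convergence in probability for one $f\in\mathcal D$, and uniform almost complete convergence for all $f\in\mathcal D$.

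## D. The spherical cap estimator

Let $\nu_{n,x}$ count the points $X_1,\dots,X_n$ lying in the cap (open or closed) with pole $x$ and radius $h_n$, and put

$$f_n^*(x)=\frac{\nu_{n,x}}{nC_sh_n^{s-1}}.$$

**Theorem 4.** *Let $f\in\mathcal D$ and $h_n\to0$. Then $f_n^*$ converges to $f$ uniformly, in either of the two senses, if and only if (1) holds.*

*Proof.* Take $\kappa=C_s^{-1}\mathbf 1_{[0,1[}$ for open caps and $\kappa=C_s^{-1}\mathbf 1_{[0,1]}$ for closed caps. The kernel is admissible, $I(\kappa)=1$, and $f_n^*=c_n\widetilde f_n$. Since $f$ is bounded, the deterministic factor $c_n\to1$ affects neither mode of convergence. The result follows from Theorems 2 and 3. ∎

## References

[1] Z. D. Bai, C. R. Rao and L. C. Zhao, *Kernel estimators of density function of directional data*, J. Multivariate Anal. 27 (1988), 24–39.

[2] M. Bertrand-Retali, *Convergence uniforme d'un estimateur de la densité par la méthode du noyau*, Rev. Roumaine Math. Pures Appl. 23 (1978), 361–385.

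[3] M. Bertrand-Retali and L. Ait-Hennani, *Uniform convergence of density estimators on spheres*, Appl. Math. (Warsaw) 22 (1995), 427–446.

[4] K. L. Chung and P. Erdős, *On the application of the Borel–Cantelli lemma*, Trans. Amer. Math. Soc. 72 (1952), 179–186.

[5] P. Deheuvels and D. M. Mason, *Functional laws of the iterated logarithm for the increments of empirical and quantile processes*, Ann. Probab. 20 (1992), 1248–1287.

[6] L. Devroye and T. J. Wagner, *The strong uniform consistency of kernel density estimates*, in: Multivariate Analysis V, North-Holland, 1980, 59–77.

[7] J. Geffroy, *Sur l'estimation d'une densité dans un espace métrique*, C. R. Acad. Sci. Paris Sér. A 278 (1974), 1449–1452.

[8] E. Giné and A. Guillou, *Rates of strong uniform consistency for multivariate kernel density estimators*, Ann. Inst. H. Poincaré Probab. Statist. 38 (2002), 907–921.

[9] J. Kim, J. Shin, A. Rinaldo and L. Wasserman, *Uniform convergence rate of the kernel density estimator adaptive to intrinsic volume dimension*, arXiv:1810.05935.

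[10] E. Parzen, *On estimation of a probability density function and mode*, Ann. Math. Statist. 33 (1962), 1065–1076.

[11] F. H. Ruymgaart, *Strong uniform convergence of density estimators on spheres*, J. Statist. Plann. Inference 23 (1989), 45–52.

[12] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[13] D. Varron, *A nonstandard uniform functional limit law for the increments of the multivariate empirical distribution function*, arXiv:1201.5515.

[14] H.-T. Wu and N. Wu, *Strong uniform consistency with rates for kernel density estimators with general kernels on manifolds*, arXiv:2007.06408.
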